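# On the limits of learning with frames and canonicalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A frame makes a neural network permutation invariant by averaging it over a few input-dependent reorderings of the input. Kiani, Le, Lawrence, Jegelka and Weber (2024) showed that shallow frame-averaged networks are hard to learn with correlational statistical queries (CSQ), provided that the frame is a whole group of polynomial size or ignores the signs of the input. We remove both hypotheses and determine how much the best frame can help. For width-$k$ ReLU networks on $n$ Gaussian inputs, with $k\le n^{3/2}$, every polynomial-size frame of every permutation group has CSQ complexity $\exp(\Omega(k/\sqrt n))$, up to polynomial factors. We construct a canonicalization that attains this exponent up to logarithms. Under it, networks of width nearly $\sqrt n$ are learnable in polynomial time. The restriction on the size of the frame is also necessary: after averaging over the whole symmetric group, shallow networks of any width with polynomially bounded total weight are learnable in polynomial time. This separates group averaging exponentially from all polynomial-size frames.

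## 1 Introduction

There are two standard ways to impose a symmetry on an arbitrary neural network. One can average the network over the group, which for the symmetric group $S_n$ takes $n!$ evaluations. Or one can average it over a *frame*, a small set of group elements chosen according to the input (Puny et al., 2022). A frame with one element is a *canonicalization*; sorting is the most familiar example. These methods have been compared in terms of continuity and sample complexity. Much less is known about how the choice affects the **computational complexity** of learning.

Kiani et al. (2024, Section 5) began this study in the CSQ model, which captures gradient descent with approximate gradients of the squared loss. They proved a $2^{n^{\Omega(1)}}$ lower bound for averaging over a group of polynomial size. They also proved bounds of up to $n^{\Omega(\log n)}$ for frames that are unchanged by sign flips of the input. They point out the obstacle to going further: a frame can distort the input distribution, and with it the orthogonality of the usual hard functions. Their theorems do not cover ordinary sorting, and they give no bound for averaging over $S_n$.

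**Our Contributions**

**Question.** *If the group and the frame are chosen to favor the learner, how hard is it to learn shallow frame-averaged networks on Gaussian inputs?*

The answer is that the best canonicalization divides the effective width of the network by $\sqrt n$. Theorem 3 gives the lower bound $\exp(\Omega(\min\{k/\sqrt n,\,n\}))$ for all polynomial-size frames, with no assumption on the group or on the structure of the frame. It also gives a stretched exponential bound for the bias-free networks of Kiani et al. Theorem 4 constructs a canonicalization with a matching algorithm. So, with or without biases, $\sqrt n$ is the width at which superpolynomial hardness starts to hold for all canonicalizations, up to logarithmic factors.

Theorem 6 shows that symmetry can remove the hardness when it is imposed by averaging over all of $S_n$. The same class of networks is then polynomially learnable under group averaging and costs $2^{\Omega(n)}$ under every polynomial-size frame (Corollary 7).

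| Setting | Kiani et al. | This work |
|---|---|---|
| Any polynomial-size frame, $k\le n^{3/2}$ | — | at least $\exp(\Omega(k/\sqrt n))$ |
| Any polynomial-size frame, $k=\Theta(n)$, no biases | up to $n^{\Omega(\log n)}$, if sign-invariant | at least $\exp(\Omega(n^{1/3}))$ |
| Polynomial-size group, $k=\Theta(n)$, no biases | $2^{n^{\Omega(1)}}$, constant frame | at least $2^{\Omega(n)}$, every frame |
| Best canonicalization, $k\le n^{3/2}$ | — | at most $\exp(\widetilde O(k/\sqrt n))$ |
| All of $S_n$, any width, polynomial weight | — | polynomial |

*Table 1: CSQ complexity of frame-averaged networks, omitting polynomial factors.*

### 1.1 Related work

Without symmetry, Goel et al. (2020) and Diakonikolas et al. (2020) proved CSQ lower bounds for shallow networks on Gaussian inputs. Diakonikolas and Kane (2023) gave a nearly matching $(nk/\epsilon)^{O(k)}$ algorithm for bias-free networks.

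For canonicalization, Dym et al. (2024) study continuity. Tahmasebi and Jegelka (2025) and Sverdlov et al. (2026) study generalization. On the algorithmic side, Waber et al. (2026) prove a polynomial advantage for SGD that uses a cyclic symmetry, and Bhattacharyya (2026) transfers learning guarantees to invariant architectures. We know of no earlier lower bound that holds for all frames of a given size.

Several of our tools come from earlier work. Oscillating ridge functions were used as hard targets by Song et al. (2017) and Shamir (2018). Our bias-free targets are planar fans of ReLUs, like those of Diakonikolas et al. (2020), and our adversary is the standard one (Szörényi, 2009). Learning through noise sensitivity is due to Klivans et al. (2004), and to Blais et al. (2010) for general product spaces. Appendix C adapts the use of Wick's formula and Cauchy's estimate by Han and Niles-Weed (2024) for permutation mixtures.

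## 2 Background and Notation

Inputs have independent standard Gaussian entries. Norms and inner products of functions are those of Gaussian $L^2$ unless marked otherwise. On $\mathbb R$, we write $\gamma$, $\varphi$ and $\Phi$ for the Gaussian measure, density and distribution function. The letters $c,C$ denote positive absolute constants that may change between lines, and $n$ is sufficiently large.

Let $\sigma$ be the ReLU. A *network of width $k$* is a function on $\mathbb R^n$ of the form
$$h(y)=\sum_{j=1}^k a_j\,\sigma(\langle w_j,y\rangle+b_j).$$
Its *weight* is $\sum_j|a_j|(\|w_j\|+|b_j|)$. It is *bias-free* if every $b_j$ is zero.

Let $G\le S_n$ permute the rows of $X\in\mathbb R^{n\times d}$. A *frame* is a measurable map $\mathcal F$ from inputs to nonempty subsets of $G$ with $\mathcal F(gX)=g\mathcal F(X)$. The frame average of $h$ is
$$h^{\mathcal F}(X)=\sum_{g\in G}\lambda_g(X)\,\frac1d\sum_{i=1}^d h(g^{-1}X_{:,i}),\qquad \lambda_g(X)=\frac{\mathbb 1[g\in\mathcal F(X)]}{|\mathcal F(X)|}.$$
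The frame has *size at most $m$* if $d\,|\mathcal F(X)|\le m$ almost surely, so that $h$ is evaluated at most $m$ times. A *canonicalization* is a frame with $d=m=1$.

To fix the scale of the targets, put $\bar h(y)=\sup_{\|v\|\le1}|h(y+v)|$. We call $h$ *normalized* if
$$\mathbb E\big[(\bar h^4)^{\mathcal F}(X)\big]\le1 .$$
For example, every network with values in $[-1,1]$ is normalized, whatever its weights.

### 2.1 CSQ learning framework

A correlational query to a target $f$ is a function $q$ with values in $[-1,1]$. The oracle returns $\langle q,f\rangle$ up to an adversarial error $\tau\le1$. An algorithm *learns to error $\epsilon$* if it outputs $\hat f$ with $\|\hat f-f\|\le\epsilon$ with probability at least $2/3$. If it makes at most $Q\ge1$ queries, its *cost* is $Q/\tau^2$. Running times count real arithmetic operations and evaluations of $\Phi$ and elementary functions.

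Both of our algorithms are linear regressions.

**Lemma 1** (Regression). *Fix $N$ square-integrable features of $(x,\xi)$, where $\xi$ is auxiliary randomness independent of the input $x$. Let $B\ge1\ge\epsilon$. Targets $f(x)$ with $\|f\|_4\le B$ that lie within $\epsilon/2$ of the span of the features can be learned to error $\epsilon$ at cost $\operatorname{poly}(NB/\epsilon)$. Given the Gram matrix and the $\xi$-averages of the features, the running time obeys the same bound.*

*Proof.* Let $(e_i)$ be an orthonormal basis of the span, and let $\bar e_i=\mathbb E_\xi e_i$. Then $\|\bar e_i\|\le1$ and $\langle f,\bar e_i\rangle=\langle f,e_i\rangle$. By Hölder's inequality, clipping $\bar e_i$ to $[-T,T]$ changes this correlation by at most $B\,\mathbb P(|\bar e_i|>T)^{1/4}\le BT^{-1/2}$. One query therefore gives an estimate $\hat c_i$ with error at most $BT^{-1/2}+T\tau$. Choose $T$ and $\tau$ to make this at most $\epsilon/(2\sqrt N)$, and output $\sum_i\hat c_i\bar e_i$. By Jensen's inequality, the error is at most $\|f-\sum_i\hat c_ie_i\|\le\epsilon$. ∎

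## 3 Warm up: sorted Gaussian vectors

A sorted Gaussian vector has length about $\sqrt n$, but its fluctuations are only polylogarithmic. A frame can thus shrink angular distances between inputs by about $\sqrt n$. The next lemma limits any further shrinking. Define
$$S_G(r)=\sup_{y\in\mathbb R^n}\ \mathbb E_x\max_{g\in G}e^{-r^2\|x-gy\|^2}.$$

**Lemma 2** (Anti-concentration of orbits). *For every $G\le S_n$ and $r>0$,*
$$S_G(r)\le e^2n\,e^{-\min\{r/6,\,n\}}\qquad\text{and}\qquad S_G(r)\le|G|\,(1+2r^2)^{-n/2}.$$

*Proof.* For the second bound, replace the maximum by a sum and integrate.

For the first, let $U_1\le\dots\le U_n$ and $u_1\le\dots\le u_n$ be the sorted values of $\Phi(x_i)$ and $\Phi(y_i)$. Sorting minimizes the distance between orbits and $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. Hence
$$\min_g\|x-gy\|^2\ge2\pi\sum_j(U_j-u_j)^2 .$$
Fix $s\in[n]$ and put $\ell=\lfloor n/s\rfloor$. Split $[s\ell]$ into $\ell$ progressions $P$, each with $s$ terms and common difference $\ell$. By Hölder's inequality, it suffices to bound
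$$\max_P\ \mathbb E\exp\Big(-2\pi r^2\ell\sum_{j\in P}(U_j-u_j)^2\Big).\tag{1}$$

The density of $(U_j)_{j\in P}$ is $n!\prod_{i=0}^s p_i^{n_i}/n_i!$. Here the $p_i$ are the spacings and the $n_i$ count the skipped ranks, so $\sum_in_i=n-s$ and $n_1=\dots=n_{s-1}=\ell-1$. A Poisson variable takes the value $j$ with probability at most $(j+1)^{-1/2}$. The density therefore equals
$$n!\,e^nn^{s-n}\prod_i\mathbb P[\operatorname{Poi}(np_i)=n_i]\ \le\ e\sqrt n\,n^s\ell^{-(s-1)/2}\ \le\ en\,(n/\sqrt\ell)^s .$$
The Lebesgue integral of the exponential in (1) is $(2r^2\ell)^{-s/2}$. Since $\ell\ge n/(2s)$, (1) is at most $en(2s/r)^s$. Take $s=\min\{n,\lfloor r/6\rfloor\}$. The claim is trivial if $r<6$. ∎

For $G=S_n$, the second bound says nothing until $r$ is of order $n$. The first is already useful at $r=C\log n$.

## 4 CSQ lower bound for arbitrary frames

**Family of hard functions.** For $k\ge5$, let $p=\lfloor(k-2)/3\rfloor$ and $K=3p+1$. Define coefficients $\alpha_j$ and a profile $\psi$ by
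$$\sum_{j=0}^{3p-1}\alpha_jz^j=\Big(\frac{1+z}2\Big)^p\,\sum_{i=0}^{2p-1}z^i,\qquad \psi(v)=\sum_j(-1)^j\alpha_j\max\{0,\,1-|Kv-j-1|\}.$$
This is a triangle wave on $[0,1]$, tapered at both ends to suppress low frequencies. For $\theta=(u,w,\beta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, set
$$h_\theta(y)=|A(y)|\ \psi\Big(\frac{\langle w,y\rangle}{A(y)}+\beta\Big).\tag{2}$$
We take $A\equiv1$ when biases are allowed, and $A(y)=\langle u,y\rangle$ otherwise. Where $A(y)=0$, set $h_\theta(y)=0$.

**Theorem 3** (CSQ hardness of every frame). *There is $c>0$ such that the following holds for every $G\le S_n$ and every frame $\mathcal F$ of size at most $m$. Suppose a CSQ algorithm learns $h^{\mathcal F}$ to error $c/m^2$ for all normalized networks $h$ of width $k$ and weight at most $k^2$. Then*
$$\frac Q{\tau^2}\ge\frac c{n^2m^5}\exp\Big(c\min\Big\{\frac k{\sqrt n},\,n\Big\}\Big).\tag{a}$$
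*If it is only required to succeed on bias-free networks, then both*
$$\frac Q{\tau^2}\ge\frac c{n^2m^5}\exp\Big(c\min\Big\{\Big(\frac k{\sqrt n}\Big)^{2/3},\,n\Big\}\Big)\tag{b}$$
*and*
$$\frac Q{\tau^2}\ge\frac c{n^2m^5|G|}\exp\big(c\min\{k,n\}\big).\tag{c}$$

*Proof sketch.* Draw $\theta$ at random. The covariance kernel of $h_\theta$ is nonnegative, so averaging over $m$ points cannot cancel the target. With biases, the kernel is at most $2^{-p}+\exp(-K^2\|y-y'\|^2/2n)$. By Lemma 2, this remains small on average even if the frame aligns two independent inputs as well as possible. So every fixed query is nearly orthogonal to most targets. The complete proof is in Appendix A. ∎

**Remark** (Other averages). The proof uses only that, almost surely,
$$\lambda_g(X)\ge0,\qquad\sum_g\lambda_g(X)\le1,\qquad\sum_g\lambda_g(X)^2\ge d/m.\tag{3}$$
It therefore covers the weighted frames of Dym et al. (2024). It also covers the $|\mathcal F(X)|^{-1/2}$ scaling of Kiani et al., by taking $\lambda_g=\sqrt{d/(m|\mathcal F(X)|)}$ on $\mathcal F(X)$.

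**Remark** (General statistical queries). The targets in (a) take values in $[-1,1]$. If the labels are random signs with conditional mean $h^{\mathcal F}(X)$, every statistical query reduces to a correlational one. In that model, (a) holds for all SQ algorithms.

## 5 A canonicalization that meets the lower bound

Sorting sends most inputs into one small cluster, and a network can place all of its hyperplanes through that cluster. We use polynomially many clusters, arranged so that no hyperplane cuts more than a small fraction of them.

**The frame.** Let $d=1$ and $M=n^{40}$, and fix $\pi_1,\dots,\pi_M\in S_n$. Define
$$t(x)=\frac{\langle x,\mathbf 1\rangle}{\sqrt n},\qquad J(x)=\lceil M\,\Phi(t(x))\rceil,\qquad\mathcal F^*(x)=\{g\in S_n: g^{-1}x=\pi_{J(x)}\operatorname{sort}(x)\}.$$
That is, we sort the input and then apply a permutation selected by its mean. Since $J$ and $\operatorname{sort}$ are invariant, $\mathcal F^*$ is a canonicalization. It is computable in polynomial time. We have not optimized $M$.

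**Theorem 4** (Learning under $\mathcal F^*$). *Draw $\pi_1,\dots,\pi_M$ independently and uniformly. With probability at least $1-1/n$, the following holds for all $k\le n^2$ and $\epsilon\in[1/n,1]$. The functions $h^{\mathcal F^*}$, for $h$ normalized and of width $k$, can be learned to error $\epsilon$ with CSQ cost and running time $n^{O(s)}$, where*
$$s=\min\Big\{n,\ \Big\lceil\frac{Ck\log^5n}{\epsilon^4\sqrt n}\Big\rceil\Big\}.$$

The frame is fixed first, and the target network may depend on it.

*Proof sketch.* Divide the relevant part of the real line into $s$ bins. Resample each coordinate within its bin with probability $1/s$, correcting for the change of mean. After a random permutation, the sorted vector crosses any given hyperplane with probability $\widetilde O(1/(s\sqrt n))$. Uniform convergence transfers this bound to $\pi_1,\dots,\pi_M$, for all hyperplanes at once. The target is then insensitive to the resampling. It follows that the target is close to a polynomial of degree $s$ in a fine histogram of the input, with coefficients that depend on $J$ and the bin counts. These functions form a space of dimension $n^{O(s)}$. The complete proof is in Appendix B. ∎

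Theorems 3 and 4 together answer our question.

**Corollary 5** (The best canonicalization). *Fix a sufficiently small constant $\epsilon>0$. Let $k\le n^2$ and $r=\min\{k/\sqrt n,\,n\}$. The minimum, over all canonicalizations of all $G\le S_n$, of the CSQ cost of learning normalized width-$k$ networks to error $\epsilon$ lies between*
$$n^{-O(1)}e^{\Omega(r)}\qquad\text{and}\qquad n^{O(1)}e^{O(r\log^6n)}.$$
*With or without biases, this minimum is polynomial for $k=O(\sqrt n/\log^5n)$ and superpolynomial for $k=\omega(\sqrt n\log^{3/2}n)$.*

## 6 Separation between frames and group averaging

Theorem 3 weakens as the frame grows. Some dependence on $m$ is unavoidable. Let $d=1$, and write $h^{S_n}$ for the average of $h$ over all permutations.

**Theorem 6** (Learning under full averaging). *Fix an integer $\alpha\ge1$. The functions $h^{S_n}$, for $h$ of any width and of weight at most $n^\alpha$, can be learned to error $n^{-\alpha}$ with CSQ cost and running time $n^{O(\alpha^2)}$.*

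*Proof sketch.* Expand each neuron in plane waves $e^{i\langle w,x\rangle}$. The squared norm of a symmetrized wave is a normalized permanent. It is negligible unless the entries of $w$ cluster around one value. In that case we factor out the common frequency, and the part of the remainder that couples $j$ coordinates has norm at most $n^{-j/6}$. So frequency vectors that are constant outside $O(\alpha)$ coordinates suffice. The complete proof is in Appendix C. ∎

**Corollary 7** (Exponential separation). *Fix an integer $a\ge0$. Consider bias-free networks of width $n^2$ and weight at most $n^4$, to be learned to error $n^{-2a-1}$. Their averages over $S_n$ are learnable in polynomial time. Their averages over any frame of size at most $n^a$, for any $G\le S_n$, have CSQ cost $2^{\Omega(n)}$.*

*Proof.* Apply Theorem 6 with $\alpha=\max\{4,2a+1\}$ and Theorem 3(b) with $k=n^2$. ∎

## 7 Discussion

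The complexity of a symmetrized network class depends on how the symmetry is imposed. A canonicalization can gain a factor of about $\sqrt n$ in width, and no polynomial-size frame gains more. Averaging over $S_n$ makes the class polynomially learnable.

Some gaps remain. Without biases, we locate the threshold width up to logarithms, but the power of $k/\sqrt n$ in the exponent is only known to lie between $2/3$ and $1$. Our lower bound does not address general statistical queries with exact real labels. Finally, $\mathcal F^*$ is discontinuous and uses a large table, so it serves to show that Theorem 3 is tight and is not meant for practice. It would be interesting to know whether a canonicalization with a small Lipschitz constant can achieve a similar gain.

## A Frame hardness proofs

We assume $k\ge5$ and $m\le e^{n/10}$. Otherwise the bounds of Theorem 3 are less than $1$ for small $c$. Note that $k-3\le K\le k-1$. Write $\rho=K/\sqrt n$ and $f_\theta=h_\theta^{\mathcal F}$.

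Draw $u,w\sim\mathcal N(0,I_n/n)$ and $\beta\sim\operatorname{Unif}[-T,T]$ independently, where $T=6\sqrt m$.

### A.1 The profile

Let $\hat\psi(\omega)=\int\psi(v)e^{-i\omega v}dv$ and $\nu(d\omega)=|\hat\psi(\omega)|^2d\omega/2\pi$.

**Lemma 8.** *We have $|\psi|\le1$, $\ \frac1{12}\le\nu(\mathbb R)\le1$ and $\nu([-K,K])\le2^{-p}$. The function $h_\theta$ is a network of width at most $k$, and it is bias-free when $A(y)=\langle u,y\rangle$. If $\|u\|,\|w\|\le2$, its weight is at most $Ck^2\sqrt m$.*

*Proof.* The $\alpha_j$ lie in $[0,1]$ and equal $1$ for $p\le j<2p$. So $\psi$ is bounded by $1$, supported on $[0,1]$, and linear between consecutive multiples of $1/K$. A linear piece with end values $a,b$ contributes $(a^2+ab+b^2)/3K\ge(a^2+b^2)/6K$ to $\int\psi^2$. By Plancherel's identity,
$$1\ge\nu(\mathbb R)=\int\psi^2\ge\frac p{3K}\ge\frac1{12}.$$
The generating function of the $\alpha_j$ gives $|\hat\psi(\omega)|\le\frac{2p}K|\sin(\omega/2K)|^p$. Hence $\nu([-K,K])\le K4^{-p}/\pi\le2^{-p}$.

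Write $\psi(v)=\sum_{j=0}^Kc_j\sigma(v-j/K)$, with $|c_j|\le4K$. Compact support gives $\sum_jc_j=\sum_jjc_j=0$. In sums with these coefficients, $\sigma(\cdot)$ and $|\cdot|/2$ are therefore interchangeable, and
$$h_\theta(y)=\sum_{j=0}^Kc_j\,\sigma\big(\langle w,y\rangle+(\beta-j/K)A(y)\big).$$
The remaining claims follow. ∎

### A.2 Correlation with a fixed query

Write $A=A(y)$ and $A'=A(y')$. Plancherel's identity and integration over $w$ give
$$\mathcal K(y,y'):=\mathbb E_{u,w}\int_{\mathbb R}h_\theta(y)h_\theta(y')\,d\beta=\mathbb E_u\,|AA'|\int\exp\Big(-\frac{\omega^2}{2n}\Big\|\frac yA-\frac{y'}{A'}\Big\|^2\Big)\nu(d\omega).\tag{4}$$
In particular, $\mathcal K\ge0$ and $\mathcal K(gy,gy')=\mathcal K(y,y')$. For independent standard Gaussian vectors $x,x'$, define
$$\kappa^2=\mathbb E\max_{g\in G}\mathcal K(x,gx')^2 .$$

For any $q\in L^2$, extend the $\beta$-integral to $\mathbb R$ and use (3) and Cauchy–Schwarz. This gives
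$$\mathbb E_\theta\langle q,f_\theta\rangle^2\le\frac1{d^2}\sum_{i,i'}\mathbb E\Big[|q(X)q(X')|\max_g\mathcal K(X_{:,i},gX'_{:,i'})\Big]\le\kappa\|q\|^2,\tag{5}$$
where $X'$ is an independent copy of $X$.

**Lemma 9.** *With biases, $\kappa^2\le2\cdot4^{-p}+2S_G(\rho)$. Without biases, for every $R\ge1$,*
$$\kappa^2\le C\big(4^{-p}+e^{-cn}+e^{-R^2/8}+k\,S_G(\rho/R)\big).$$

*Proof.* Split the integral in (4) at $|\omega|=K$. When $A\equiv1$, this gives $\mathcal K(y,y')\le2^{-p}+e^{-\rho^2\|y-y'\|^2/2}$, which proves the first claim.

In the bias-free case, $\mathcal K(y,y')\le\|y\|\|y'\|/n$. So the event $\|x\|>2\sqrt n$ contributes at most $Ce^{-cn}$ to $\kappa^2$.

Now let $\|y\|\le2\sqrt n$ and put $r=\rho/R$. We have
$$\mathbb P_u(|A|>R)\le2e^{-R^2/8},\qquad\mathbb E_u(AA')^2\le\frac{12\|y'\|^2}n,\qquad\Big\|\frac yA-\frac{y'}{A'}\Big\|\ge\frac{\operatorname{dist}(y,\mathbb Ry')}{|A|}.$$
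Cauchy–Schwarz in $u$ then yields
$$\mathcal K(y,y')^2\le\frac{C\|y'\|^2}n\Big(4^{-p}+e^{-R^2/8}+e^{-r^2\operatorname{dist}(y,\mathbb Ry')^2}\Big).$$
The point of $\mathbb Ry'$ nearest to $y$ has norm at most $2\sqrt n$. Rounding it along the line gives
$$e^{-r^2\operatorname{dist}(y,\mathbb Ry')^2}\le e\sum_a\exp\Big(-r^2\Big\|y-\frac{a\,y'}{\|y'\|}\Big\|^2\Big),$$
where $a$ runs over the at most $5k$ multiples of $1/r$ in $[-2\sqrt n,2\sqrt n]$. Substitute $y=x$ and $y'=gx'$, and maximize over $g$. Taking expectations, first in $x$ and then in $x'$, proves the second claim. ∎

### A.3 The targets do not vanish

**Lemma 10.** *Let $\mu=1/(288m^{3/2})$. There are an event $\Theta$ of probability at least $cm^{-3}$ and a number $Z=Cm^{3/4}\ge1$ with the following property. For $\theta\in\Theta$, we have $\|f_\theta\|^2\ge\mu/2$, and $h_\theta/Z$ is normalized and has weight at most $k^2$.*

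*Proof.* Since $\mathcal K\ge0$, we may keep only the diagonal terms in the expansion of $f_\theta^2$. By (3) and Lemma 8,
$$\mathbb E_{u,w}\int_{\mathbb R}\|f_\theta\|^2d\beta\ge\frac1m\,\mathbb E_x\mathcal K(x,x)\ge\frac1{12m}.$$
If $h_\theta(y)\ne0$ for some $|\beta|>T$, then $|\langle w,y\rangle|>(T-1)|A(y)|$. Hence
$$\int_{|\beta|>T}h_\theta(y)^2d\beta\le\frac{\langle w,y\rangle^2}{(T-1)^2}.$$
By Jensen's inequality, the range $|\beta|>T$ contributes at most $1/(25m)$ to the first display. Dividing by $2T$ gives $\mathbb E_\theta\|f_\theta\|^2\ge\mu$.

Let $N(\theta)=\mathbb E_X(\bar h_\theta^4)^{\mathcal F}(X)$. We have $\bar h_\theta\le1$ with biases, and $\bar h_\theta(y)\le|\langle u,y\rangle|+\|u\|$ without. So $\mathbb E_\theta N(\theta)\le C$. Since $\|f_\theta\|^4\le N(\theta)$, the Paley–Zygmund inequality gives
$$\mathbb P\big(\|f_\theta\|^2\ge\mu/2\big)\ge c_1m^{-3}.$$
Remove the events $N(\theta)>C_1m^3$ and $\max\{\|u\|,\|w\|\}>2$. For large $C_1$, each has probability at most $c_1m^{-3}/4$. The first bound is Markov's inequality, and the second event has probability at most $2e^{-n/2}$. Let $\Theta$ be what remains. Dividing by $Cm^{3/4}$ normalizes $h_\theta$, and Lemma 8 bounds the weight. ∎

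### A.4 Proof of Theorem 3

The target is $f_\theta/Z$, with $\theta$ conditioned on $\Theta$. Its norm is $\Omega(m^{-3/2})$, which is at least twice the permitted error when the constant in the theorem is small. The oracle answers $0$ whenever that answer is valid.

Fix the learner's randomness. Let $q_1,\dots,q_Q$ and $\hat f$ be its queries and output when every answer is $0$. It can succeed only in two cases:

1. $|\langle q_i,f_\theta\rangle|>\tau$ for some $i$.
2. $\hat f\ne0$ and $\langle\hat f/\|\hat f\|,f_\theta\rangle^2\ge\frac34\|f_\theta\|^2\ge\frac38\mu$.

By (5) and Markov's inequality, the success probability is at most $Cm^3\kappa\,(Q/\tau^2+m^{3/2})$. Since $Q/\tau^2\ge1$, success with probability $2/3$ forces
$$Q/\tau^2\ge c/(m^5\kappa).$$

It remains to combine Lemmas 2 and 9.

- For (a), they give $\kappa^2\le Cn\,e^{-c\min\{\rho,n\}}$.
- For (b), we may reduce the width so that $k\le n^2$. The claim is trivial if $\rho<1$. Otherwise $R=\rho^{1/3}$ gives $\kappa^2\le Cn^3e^{-c\min\{\rho^{2/3},n\}}$.
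- For (c), we may reduce the width so that $k\le n$. Take $R=\sqrt K$. Then $S_G(\rho/R)\le|G|(1+2K/n)^{-n/2}\le|G|e^{-K/2}$, so $\kappa^2\le Cn|G|e^{-ck}$. ∎

## B Proofs for the canonicalization

### B.1 Setup

Write $y^\perp$ for the projection of $y$ orthogonal to $\mathbf 1$. Let $\xi\sim\mathcal N(0,1)$ be independent of $x$, and put $\zeta=x^\perp+\xi\mathbf 1/\sqrt n$. Then $\zeta$ is standard Gaussian and independent of $t=t(x)$. The canonical form of $x$ is
$$z=\big(\pi_J\operatorname{sort}(\zeta)\big)^\perp+t\mathbf 1/\sqrt n.\tag{6}$$

Fix $s\in[n]$ and let $L=15\sqrt{\log n}$. Split $[-L,L)$ into $s$ *bins* of length $\ell=2L/s$. Split each bin into *cells* of length at most $n^{-11}$. The complement of $[-L,L)$ is one further bin, consisting of a single cell. We use at most $n^{12}$ cells in total.

We consider two perturbations.

- **Coarse.** Keep $t$. Independently with probability $1/s$, resample each $\zeta_i$ from the Gaussian conditioned on its bin.
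- **Fine.** Resample $t$ conditionally on $J$, and resample every $\zeta_i$ conditionally on its cell.

Both preserve $J$ and the law of $(t,\zeta)$. In either case, $(t',\zeta')$ denotes the result and $z'$ the corresponding vector (6).

Conditionally on their bins, the $\zeta_i$ are independent. So a square-integrable function $F(\zeta)$ has a conditional Efron–Stein decomposition $F=\sum_{S\subseteq[n]}F_S$. For the coarse perturbation,
$$\mathbb E\big(F(\zeta)-F(\zeta')\big)^2=2\sum_S\big(1-(1-1/s)^{|S|}\big)\|F_S\|^2.$$
Let $\zeta^{(i)}$ be obtained by resampling only $\zeta_i$ within its bin. The identity implies
$$\sum_{|S|>s}\|F_S\|^2\ \le\ \mathbb E\big(F(\zeta)-F(\zeta')\big)^2\ \le\ \frac1s\sum_i\mathbb E\big(F(\zeta)-F(\zeta^{(i)})\big)^2.\tag{7}$$

### B.2 Moving one point

Let $\mathcal E$ be the event that the following three statements hold.

- All $\zeta_i$ lie in $(-L,L)$.
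- Every interval $I$ contains at most $C(n\gamma(I)+\log n)$ of the $\zeta_i$.
- Every interval $I$ containing none of them has $\gamma(I)\le C\log n/n$.

Apply Chernoff bounds to the intervals whose endpoints are among the points $\Phi^{-1}(j/n)$. A union bound gives $\mathbb P(\mathcal E)\ge1-n^{-50}$ for large $C$.

Put $Y=\operatorname{sort}(\zeta)$ and $\Delta^{(i)}=\operatorname{sort}(\zeta^{(i)})-Y$.

**Lemma 11.** *On $\mathcal E$, every rank $j$ satisfies*
$$\sum_i\mathbb E\big[(\Delta_j^{(i)})^2\mid\zeta\big]\le\frac{C\ell\log^4n}{n\,\varphi(Y_j)}.$$

*Proof.* Let $B$ be the bin of $Y_j$. Let $I$ be the part of $B$ that starts at $Y_j$, inclusive, and extends away from the origin. Then $\gamma(I)\le\ell\varphi(Y_j)$. Moving a point changes the $j$th order statistic only if its old or new position lies in $I$. The expected number of such indices $i$ is at most
$$\#\{i:\zeta_i\in I\}+\#\{i:\zeta_i\in B\}\,\frac{\gamma(I)}{\gamma(B)}\le C\big(n\ell\varphi(Y_j)+\log n\big).$$

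Let $\delta=|\Delta_j^{(i)}|$. The new order statistic stays in $B$, so $\delta\le\ell\le2L$. By interlacing, no entry of $\zeta$ lies strictly between the old and new values. Since $|(\log\varphi)'|\le L$ on $B$, the interval between these values has Gaussian measure at least
$$e^{-1}\varphi(Y_j)\min\{\delta,1/L\}\ge\frac{\varphi(Y_j)\,\delta}{2eL^2}.$$
Hence $\delta\le\delta_0:=C\log^2n/(n\varphi(Y_j))$. The sum in the lemma is at most $C\big(n\ell\varphi(Y_j)\delta_0^2+\ell\delta_0\log n\big)$, which gives the claim. ∎

### B.3 A random permutation

We use the Bernstein inequality of Bercu et al. (2015, Theorem 4.3), also stated in Albert (2018, Theorem 1.5). Let $(a_{ij})$ be a real $n\times n$ array with $|a_{ij}|\le\lambda$ and $\frac1n\sum a_{ij}^2\le V$. For uniform $\pi\in S_n$, the sum $W=\sum_ia_{i,\pi(i)}$ satisfies
$$\mathbb P(|W-\mathbb EW|\ge r)\le4\exp\Big(-\frac{r^2}{16(3V+\lambda r/3)}\Big).$$

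**Lemma 12.** *Fix $\Delta\in\mathbb R^n$ and a unit vector $v\perp\mathbf 1$. With probability at least $1-n^{-50}$ over a uniform $\pi$,*
$$\langle v,\pi\Delta\rangle^2\le C\log^2n\sum_a\Big(v_a^2+\frac1n\Big)(\pi\Delta)_a^2 .$$

*Proof.* Assume $\Delta\ne0$. Put $a_{ij}=v_i\Delta_j$ and $V=\|\Delta\|^2/n$. The entries sum to zero and are bounded by $\sqrt{nV}$.

For each $\lambda=2^l\sqrt V$ with $0\le l\le\lceil\log_2n\rceil$, replace the entries of absolute value above $\lambda$ by zero. The permuted sum of this truncated array has mean at most $V/\lambda\le\lambda$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $1-n^{-50}$ each of these sums is at most $C\lambda\log n$ in absolute value.

Choose the smallest such $\lambda$ with $\lambda\ge\max_a|v_a(\pi\Delta)_a|$. Its truncated sum equals $\langle v,\pi\Delta\rangle$, and $\lambda^2\le V+4\max_av_a^2(\pi\Delta)_a^2$. ∎

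### B.4 Stability of all hyperplanes

For a unit vector $v$ and $b\in\mathbb R$, define
$$\Lambda_{v,b}(z,z')=\min\Big\{1,\ \frac{\langle v,z-z'\rangle^2}{\min\{1,(\langle v,z\rangle+b)^2\}}\Big\},$$
with $0/0=0$. This compares the displacement with the distance from $z$ to a hyperplane.

**Lemma 13.** *Average over $\pi_1,\dots,\pi_M$ as well as the other randomness. Then $\mathbb E\Lambda_{v,b}\le C\log^5n/(s\sqrt n)$ for the coarse perturbation, and $\mathbb E\Lambda_{v,b}\le Cn^{-10}$ for the fine perturbation.*

*Proof.* The permutation $\pi=\pi_J$ is uniform and independent of $(t,t',\zeta,\zeta')$. In particular, both $y=\pi Y$ and $z$ are standard Gaussian vectors.

*Fine perturbation.* At most $2Ln^{10}+2$ of the $M$ intervals defining $J$ are longer than $n^{-10}$. Sorting is a contraction, so $\|z-z'\|\le|t-t'|+\|\zeta-\zeta'\|\le2n^{-10}$ except with probability $n^{-20}$. The variable $\langle v,z\rangle+b$ has bounded density. Integrating against that density gives the claim.

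*Coarse perturbation.* Condition on $t$. If $v^\perp=0$, then $\Lambda_{v,b}=0$. Otherwise, absorb the component of $v$ along $\mathbf 1$ into $b$ and divide both by $\|v^\perp\|$. This can only increase $\Lambda_{v,b}$. So we may assume $v\perp\mathbf 1$.

Let $Z=\langle v,y\rangle+b$, and define $Z'$ and $Z^{(i)}$ in the same way from $\zeta'$ and $\zeta^{(i)}$. Set
$$\eta=\frac{\log^4n}{s\sqrt n},\qquad D(r)=\max\{\eta,\min\{1,|r|\}\},\qquad\chi(r)=\int_0^r\frac{du}{D(u)}.$$
The function $D$ is $1$-Lipschitz and at most $1$, and $|\chi(r)-r|\le C\log n$. Consequently,
$$\frac12\min\Big\{1,\frac{|r-r'|}{D(r)}\Big\}\le|\chi(r)-\chi(r')|\le C\log n\,\frac{|r-r'|}{D(r)}.$$
For the upper bound, use the Lipschitz property when $|r-r'|\le D(r)/2$, and the bound on $\chi(r)-r$ otherwise. Applying (7) to $\chi(Z)$, conditionally on $\pi$, we obtain
$$\mathbb E\Lambda_{v,b}\le\mathbb P(|Z|<\eta)+4\,\mathbb E\big(\chi(Z)-\chi(Z')\big)^2\le\eta+\frac{C\log^2n}s\sum_i\mathbb E\,\frac{\langle v,\pi\Delta^{(i)}\rangle^2}{D(Z)^2}.\tag{8}$$

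Each $\langle v,\pi\Delta^{(i)}\rangle=Z^{(i)}-Z$ has bounded fourth moment, and $D^{-2}\le n^3$. By Cauchy–Schwarz, the failure of $\mathcal E$ or of the bound in Lemma 12 contributes at most $n^{-20}$ to the sum in (8). On the remaining event, apply Lemma 12, and then apply Lemma 11 conditionally on $(\zeta,\pi)$. The sum in (8) is at most
$$n^{-20}+\frac{C\ell\log^6n}n\sum_a\Big(v_a^2+\frac1n\Big)\,\mathbb E\,\frac{\mathbb 1[|y_a|\le L]}{\varphi(y_a)D(Z)^2}.$$

The last expectation equals $\int_{-L}^L\mathbb E\,D(v_ar+N_a)^{-2}\,dr$, where $N_a\sim\mathcal N(b,1-v_a^2)$. We have $D(r)^{-2}\le1+\max\{\eta,|r|\}^{-2}$, and the second term integrates to $4/\eta$. If $v_a^2\le1/2$, use the bounded density of $N_a$. If $v_a^2>1/2$, integrate over $r$ first. Either way, the expectation is at most $CL/\eta$.

Since $\ell L\le C\log n/s$, we conclude that
$$\mathbb E\Lambda_{v,b}\le2\eta+\frac{C\log^9n}{s^2n\eta}\le\frac{C\log^5n}{s\sqrt n}.\qquad∎$$

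**Lemma 14.** *With probability at least $1-1/n$ over $\pi_1,\dots,\pi_M$, the bounds of Lemma 13 hold for these fixed permutations, with larger constants. They hold simultaneously for all $v$, all $b$ and all $s\in[n]$.*

*Proof.* Fix $s$ and one of the perturbations. For each $j\in[M]$, draw a pair $(z_j,z_j')$ conditioned on $J=j$, using $\pi_j$ and fresh randomness. With the $\pi_j$ random, these $M$ pairs are independent.

For $0<\lambda<1$, the set $\{\Lambda_{v,b}>\lambda\}$ is a union of two quadratic threshold sets in $\mathbb R^{2n}$. These sets form a class of VC dimension $O(n^2)$. Also $\Lambda_{v,b}=\int_0^1\mathbb 1[\Lambda_{v,b}>\lambda]\,d\lambda$. Symmetrization and Sauer's lemma, which do not require identical distributions, give
$$\mathbb E\sup_{v,b}\Big|\frac1M\sum_j\Lambda_{v,b}(z_j,z_j')-\mathbb E\Lambda_{v,b}\Big|\le Cn\sqrt{\frac{\log M}M}\le n^{-18}.$$
By Jensen's inequality, the same bound holds with the empirical average replaced by $\mathbb E[\Lambda_{v,b}\mid\pi_1,\dots,\pi_M]$. That supremum therefore exceeds $n^{-10}$ with probability at most $n^{-8}$. Take a union bound over the $2n$ choices of $s$ and perturbation. ∎

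### B.5 Proof of Theorem 4

Fix permutations satisfying Lemma 14, and let $h$ be normalized of width $k$. Neurons with $w_j=0$ are constant, and we rescale the others so that $\|w_j\|=1$. Let $P$ be the orthogonal projection onto the span of the $w_j$, and let $(e_i)$ be an orthonormal basis of that span. Put
$$\Lambda=\min\Big\{1,\ \sum_j\Lambda_{w_j,b_j}+\sum_i\Lambda_{e_i,0}\Big\}.$$

**The target is stable.** We claim that
$$|h(z)-h(z')|\le2\sqrt\Lambda\,\big(\bar h(z)+\bar h(z')\big).$$
This is immediate when $\Lambda\in\{0,1\}$. Otherwise let $u=P(z'-z)/\sqrt\Lambda$. Then $\|u\|\le1$, and $|\langle w_j,u\rangle|\le|\langle w_j,z\rangle+b_j|$ for every $j$. So $h$ is affine on the segment from $z$ to $z+u$. Since $h(z')=h(z+\sqrt\Lambda\,u)$, we get
$$h(z')-h(z)=\sqrt\Lambda\,\big(h(z+u)-h(z)\big),$$
which proves the claim.

The vectors $z$ and $z'$ have the same law, and $\mathbb E\bar h(z)^4\le1$. By Cauchy–Schwarz,
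$$\mathbb E\big(h(z)-h(z')\big)^2\le16\sqrt{\mathbb E\Lambda}.\tag{9}$$
There are at most $2k$ terms in $\Lambda$. By Lemma 14, the right side of (9) is at most $\epsilon^2/16$ for the fine perturbation, because $k\le n^2$ and $\epsilon\ge1/n$. If $s<n$, the choice of $s$ gives the same bound for the coarse perturbation.

**The target is close to a small space.** Write $F(t,\zeta)=h(z)=h^{\mathcal F^*}(x)$. Let $F^{\le}$ be its Efron–Stein truncation to degree $s$, conditionally on $t$ and the bins. By (7) and (9), $\|F-F^{\le}\|\le\epsilon/4$. If $s=n$, this holds because $F^{\le}=F$.

Let $\mathcal G$ record $J$ and the cell of each $\zeta_i$. The fine perturbation is a conditionally independent copy given $\mathcal G$, so $\|F-\mathbb E[F\mid\mathcal G]\|\le\epsilon/4$. Hence $H=\mathbb E[F^{\le}\mid\mathcal G]$ is within $\epsilon/2$ of $F$.

The function $H$ is symmetric in $\zeta$, because $F$ is. Given $J$ and the bin of each coordinate, $H$ is a linear combination of products $\prod_{i\in S}\mathbb 1[\zeta_i\in C_i]$, where $|S|\le s$ and the $C_i$ are cells. Average such a product over the permutations that preserve the bin assignment. The result is a multiple of a product of falling factorials of cell counts, of total degree $|S|$. Moreover, two bin assignments with the same counts differ by a permutation. Thus $H$ lies in the span of the features
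$$\mathbb 1[J=j]\cdot\mathbb 1[\text{the bin counts equal }\mathbf n]\cdot(\text{a monomial of degree at most }s\text{ in the cell counts}).$$
There are at most $M(n+1)^{s+1}(n^{12}+1)^s=n^{O(s)}$ such features, and they do not depend on $h$.

**The algorithm.** Apply Lemma 1 with $B=1$. Each Gram entry can be computed in time $n^{O(s)}$, by conditioning on the bins and expanding the counts as sums of indicators. For fixed $x$, each feature is piecewise constant in $\xi$ with polynomially many pieces, so its $\xi$-average can be computed in polynomial time. ∎

## C Proofs for group averaging

For $w\in\mathbb R^n$, let $P_w(x)=\frac1{n!}\sum_{\pi\in S_n}e^{i\langle w,\pi x\rangle}$. We use two facts about permanents.

- **Carlen et al. (2006).** An $n\times n$ matrix with rows $R_a$ has permanent at most $n!\prod_a(\|R_a\|^2/n)^{1/2}$ in absolute value.
- **Wick's formula.** Let $g$ be a centered, circularly symmetric complex Gaussian vector with covariance $\Gamma$. Then $\mathbb E\prod_{a\in A}g_a\prod_{b\in B}\bar g_b=\operatorname{per}\Gamma_{A,B}$ whenever $|A|=|B|$.

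For an integer $N\ge n$, let $\Omega_N$ be the set of multiples of $1/N$ in $[-N,N]$. Let $V_{N,\ell}$ be the span of those $P_w$ for which $w\in\Omega_N^n$ is constant outside some set of $\ell$ coordinates. Since $P_w$ depends only on the multiset of entries of $w$, there are at most $(2N^2+1)^{\ell+1}$ such functions.

**Lemma 15.** *Fix $\ell\ge1$. For all large $n$ and all $w\in\Omega_N^n$, the function $P_w$ is within $n^{-\ell/6}$ of $V_{N,\ell}$.*

*Proof.* Let $E(r)=\sum_ae^{-(w_a-r)^2}$. This function has a maximizer between the smallest and largest entries of $w$. Choose $r\in\Omega_N$ within $1/n$ of that maximizer, and put
$$v=w-r\mathbf 1,\qquad\mu_a=e^{-v_a^2/2},\qquad S=\sum_a(1-\mu_a^2).$$
The functions $e^{-u^2}$ and $ue^{-u^2}$ are $1$-Lipschitz, and $E'$ vanishes at the maximizer. Therefore
$$\max E\le n-S+1,\qquad\Big|\sum_a\mu_a^2v_a\Big|\le1.\tag{10}$$

*Case 1: $S\ge n^{1/4}$.* The permanent inequality gives
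$$\|P_w\|^2=\frac1{n!}\operatorname{per}\big(e^{-(w_a-w_b)^2/2}\big)_{a,b}\le\prod_a\Big(\frac{E(w_a)}n\Big)^{1/2}\le e^{-(S-1)/2}.$$
So the zero function is a good enough approximation.

*Case 2: $S<n^{1/4}$.* We have $P_w(x)=e^{ir\langle\mathbf 1,x\rangle}P_v(x)$. Write $e^{iv_au}=\mu_a+\psi_a(u)$. For $u\sim\mathcal N(0,1)$, the $\psi_a$ have mean zero and covariance
$$\Gamma_{ab}=\mu_a\mu_b(e^{v_av_b}-1).$$
Expanding the product over coordinates gives $P_v=\sum_{j=0}^nP^{(j)}$, where
$$P^{(j)}=\sum_{|A|=j}\Big(\prod_{a\notin A}\mu_a\Big)U_A,\qquad U_A(x)=\mathbb E_\pi\prod_{a\in A}\psi_a(x_{\pi(a)}).$$
Two such products are orthogonal unless they involve the same coordinates of $x$. So the $P^{(j)}$ are mutually orthogonal, and $\langle U_A,U_B\rangle=\frac{(n-j)!}{n!}\operatorname{per}\Gamma_{A,B}$ when $|A|=|B|=j$. By Wick's formula,
$$\|P^{(j)}\|^2=\frac{(n-j)!}{n!}\ \mathbb E\,\Big|[z^j]\prod_a(\mu_a+zg_a)\Big|^2,\tag{11}$$
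where $[z^j]$ extracts the coefficient of $z^j$.

Let $g_0=\sum_a\mu_ag_a$ and $H=|g_0|^2+\sum_{a=1}^n|g_a|^2$. From $y\le e^{y-1}$ and $\mu_a\le1$, we get
$$\prod_a|\mu_a+zg_a|^2\le\exp\big(2|z|\sqrt H+|z|^2H\big).$$
For $j\ge1$, Cauchy's estimate on the circle $|z|^2=j/H$ bounds the squared coefficient in (11) by $(e^3H/j)^j$. If $H=0$, the coefficient is zero. The variable $H$ is a sum of possibly dependent exponential variables, so Minkowski's inequality gives $\mathbb EH^j\le j!\,(\mathbb EH)^j$. Together with $(n-j)!/n!\le(e/n)^j$, this yields
$$\|P^{(j)}\|^2\le\big(e^4\,\mathbb EH/n\big)^j.$$

It remains to bound $\mathbb EH$. First, $\sum_{a=1}^n\mathbb E|g_a|^2=S$. Next, Cauchy–Schwarz for power series and the inequality $e^y-1-y\le(e^y-1)^2$ for $y\ge0$ give
$$|e^{v_av_b}-1-v_av_b|\le(e^{v_a^2}-1)(e^{v_b^2}-1).$$
With (10), we obtain
$$\mathbb E|g_0|^2=\Big(\sum_a\mu_a^2v_a\Big)^2+\sum_{a,b}\mu_a^2\mu_b^2\,(e^{v_av_b}-1-v_av_b)\le1+S^2.$$
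Hence $\mathbb EH\le3\sqrt n$. For large $n$, it follows that $\|P^{(j)}\|^2\le n^{-j/3}$ and $\sum_{j>\ell}\|P^{(j)}\|^2\le n^{-\ell/3}$.

Finally, let $|A|\le\ell$. Expanding each $\psi_a$ writes $e^{ir\langle\mathbf 1,x\rangle}U_A$ as a combination of functions $P_{w'}$, where $w'$ agrees with $w$ on a subset of $A$ and equals $r$ elsewhere. These functions lie in $V_{N,\ell}$. ∎

**Proof of Theorem 6.** Take $N=n^{2\alpha+2}$ and $\ell=12\alpha+12$. Consider a neuron $\sigma(\langle w,x\rangle+b)$ with $\|w\|+|b|=1$.

Extend $u\mapsto\sigma(u+b)$ from $[-n,n]$ by reflection to a function of period $4n$. This changes the neuron by $e^{-\Omega(n^2)}$ in $L^2$. The extension is $1$-Lipschitz and piecewise linear, with at most four knots per period, so its $j$th Fourier coefficient is $O(n/(1+j^2))$.

Truncate the Fourier series at $|j|\le N$, at an error of $O(n/N)$. Round each frequency vector $\pi jw/(2n)$ to $\Omega_N^n$, which changes each plane wave by at most $\sqrt n/N$ in $L^2$. Averaging over $S_n$ is a contraction in $L^2$. Summing over the neurons and applying Lemma 15, we find that $h^{S_n}$ is within
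$$Cn^{\alpha+1}\big(\sqrt n/N+n^{-\ell/6}\big)\le n^{-\alpha}/2$$
of $V_{N,\ell}$.

Now apply Lemma 1 with $B=2n^\alpha$. The features are the real and imaginary parts of the $n^{O(\alpha^2)}$ functions spanning $V_{N,\ell}$. Each of these functions is an average of at most $n^\ell$ distinct plane waves, so its values and inner products can be computed in time $n^{O(\alpha)}$. ∎
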